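# The Cost of Rewarding Many Behaviors

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards for temporally extended behaviors are usually written as a weighted sum of formulas, each an instance of a familiar pattern such as goal achievement or response to a request. The standard way to plan with them is to build a Markov decision process (MDP) that tracks every formula, and this MDP can be exponential in the number of formulas. We ask for which patterns that cost can be avoided.

We answer this for every fixed finite set of finite-state patterns, assuming explicitly given dynamics, an arbitrary additional Markovian reward, and a fixed rational discount factor. Deciding whether the optimal value meets a threshold is in P, PSPACE-complete or EXPTIME-complete, and a decidable test on the patterns says which. Moreover, each pattern has an integer *capacity*. Up to a polynomial factor, the worst-case number of memory states needed to act optimally is the product of the capacities of the formulas. Under the Strong Exponential Time Hypothesis, the largest capacity is also the best possible base of the exponential in the time needed to compute the value to a requested number of bits.

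## 1 Introduction

Bacchus, Boutilier and Grove [BBG96] introduced decision processes with non-Markovian reward (NMRDPs), in which rewards are attached to formulas of a temporal logic of the past. They catalogued useful forms of behavior and showed how to expand an NMRDP into an equivalent MDP. They suggested that the expansion is generally large just when much history really is needed. They closed by asking whether dominance arguments, tailored to the reward, could avoid generating much of it.

Later work has supplied structured and incremental expansions [BBG97, TGS+06], richer logics [BDP18] and reward machines [TKVM22]. The usual benchmark is the smallest MDP that reproduces the reward *at every stage*. But an agent only has to act well, and this can take far less history. The example offered in [BBG96] of a reward requiring $2^k$ historical distinctions is "$P$ held $k$ steps ago." With discount factor $\beta$, this has the same return as paying $\beta^k$ whenever $P$ holds, so an optimal agent needs no memory at all. The size of the minimal expansion is therefore no lower bound on the cost of planning.

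In this paper we determine that cost. We fix a finite catalogue of patterns and a rational discount factor. The input is an explicit $n$-state MDP, with its own Markovian reward, and $m$ weighted instances of the patterns. Every finite-state pattern has a capacity and one of three types. The hardest type in the catalogue and the largest capacity $c$ determine the worst case:

| Type | Example | Exact planning | Memory states |
|---|---|---|---|
| local | response within a fixed deadline | in P | $\Theta(n^d)$ for an integer $d$ |
| write-once | first achievement of a goal | PSPACE-complete | $c^m$, up to a factor $n^{O(1)}$ |
| rewritable | first response to each request | EXPTIME-complete | $c^m$, up to a factor $n^{O(1)}$ |

The upper bounds come from one reduction, applied to each pattern separately. The lower bounds show that, for *every* pattern, no dominance argument improves on its exponential rate in the worst case. This is unconditional for memory. For time it assumes the Strong Exponential Time Hypothesis (SETH).

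The closest earlier results concern particular objectives. Reaching many targets almost surely in an MDP is PSPACE-complete and needs exponential memory [RRS17]. Optimizing a sum of reachability probabilities is PSPACE-hard and in EXPTIME [GWA+26]. Two-player request-response games are EXPTIME-complete [CHH11]. Memory has been characterized for a single safety or regular objective in games [CFH14, BFRV23], and the effect of reward type on NMRDP solvers has been studied experimentally [TGS+06]. Our classification is in the spirit of Schaefer's for satisfiability [Sch78] and of algebraic classifications of automata intersection [FK18]. Its main difficulty is that an arbitrary pattern pays rewards of its own while a reduction is using it as storage, so the agent may profit from corrupting what is stored.

Section 2 defines the model and the reduction. Section 3 defines capacities and types and applies them to common behaviors. Section 4 proves the classification (Theorem 4.8), and then treats the exponent $d$, a logical description of rewritability, and approximation.

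## 2 Non-Markovian Rewards

### 2.1 Decision Processes and Reward Patterns

A *pattern* is a function $\rho:\Sigma^+\to\mathbb Q$ computed by a deterministic finite machine that emits a reward on each letter of a finite alphabet $\Sigma$. A *catalogue* $\Gamma$ is a nonempty finite set of patterns over a common alphabet. Let $N$ bound the number of states of their machines.

Our examples use the logic PLTL of [BBG96], with operators $\ominus$ (previously), $\diamondsuit$ (once), $\boxminus$ (always in the past) and $\mathsf S$ (since). We write $\ominus^{\le k}\phi$ for $\ominus\phi\vee\dots\vee\ominus^k\phi$. A formula is a pattern with values 0 and 1, whose letters are truth assignments to its propositions.

An *instance* over $\Gamma$ consists of:

- an explicitly listed MDP with state set $S$, where $|S|=n$, an initial distribution, and a reward $R_0:S\to\mathbb Q$;
- $m$ *copies* $(\rho_i,\lambda_i,r_i)$, each with a pattern $\rho_i\in\Gamma$, a labeling $\lambda_i:S\to\Sigma$ and a weight $r_i$.

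All numbers are rationals written in binary. In PLTL, choosing a labeling amounts to substituting state properties for the propositions of the pattern. The reward at stage $t$ is
$$R_0(s_t)+\sum_{i=1}^m r_i\,\rho_i\big(\lambda_i(s_0)\cdots\lambda_i(s_t)\big).$$
Let $V_\pi$ be the expected discounted reward of a history-dependent policy $\pi$, and let $V^*$ be the optimum. The problem $\mathrm{PLAN}(\Gamma)$ asks whether $V^*$ is at least a given rational. Except in Proposition 4.11, the rational discount factor $\beta\in(0,1)$ is fixed. Constants may depend on $\Gamma$ and $\beta$.

A *controller* uses its memory state and the current state to choose, possibly at random, an action and its next memory state. The *memory needed* by an instance is the least number of memory states of a controller that attains $V^*$.

### 2.2 Prospects

The *return* of a pattern on $w\in\Sigma^\omega$ is $U(w)=\sum_{t\ge0}\beta^t\rho(w_0\cdots w_t)$. Reward that will arrive whatever happens next cannot affect a decision, so we subtract it. Fix a letter $a_0$ and let $z=a_0^\omega$.

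**Definition 2.1** *The* prospect *of a history $h\in\Sigma^*$ is the function*
$$u_h(w)=\beta^{-|h|}\big(U(hw)-U(hz)\big),\qquad w\in\Sigma^\omega .$$
*The set of prospects of the pattern is denoted $Q$.*

The prospect depends only on the machine state reached by $h$, so $|Q|\le N$. Every prospect vanishes at $z$. Setting $u_h\cdot v=u_{hv}$ makes $Q$ an automaton, since
$$x(vw)=x(vz)+\beta^{|v|}\,(x\cdot v)(w)\tag{1}$$
determines $x\cdot v$ from $x$. Equation (1) also shows that $x\mapsto x\cdot v$ extends to a *linear* map on the span of $Q$.

This construction is potential-based shaping [NHR99] followed by minimization, as in weight pushing for transducers [Moh00]. What is new below is the analysis of its cost and the proof of its optimality.

Prospects can be treated as finite vectors. Let $W=\Sigma^Nz$.

**Lemma 2.2** *A linear combination of the prospects of a pattern that vanishes on $W$ vanishes everywhere.*

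*Proof.* Let $F_j$ be the space of combinations that vanish on $\Sigma^jz$. These spaces decrease with $j$, and $F_0$ has dimension at most $N$. By (1),
$$F_{j+1}=\{x\in F_1: x\cdot a\in F_j\text{ for all }a\in\Sigma\}.$$
So the chain is constant once two consecutive terms agree, which happens by $j=N$. An element of $F_N$ thus vanishes on $\Sigma^*z$, and by continuity on $\Sigma^\omega$. ∎

We identify prospects with their restrictions to $W$, which are computable rational vectors. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, and $\bar x$ for the mean of $x$ over $W$.

### 2.3 The Reduced MDP

The *reduced MDP* of an instance has states $(s,x_1,\dots,x_m)$, where $x_i$ is the prospect of copy $i$ before it reads $s$. The reward at this state is
$$R_0(s)+\sum_i r_i\,x_i\big(\lambda_i(s)z\big).$$
The state $s$ moves as in the given MDP, and $x_i$ moves to $x_i\cdot\lambda_i(s)$. Each copy starts at $u_\epsilon$, and we keep only reachable states.

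**Proposition 2.3** *On every trajectory, the original return exceeds the reduced return by the constant $\sum_i r_iU_i(z)$. Hence the two processes have the same optimal policies.*

*Proof.* Iterating (1) gives $U(w)-U(z)=\sum_t\beta^t\,u_{w_0\cdots w_{t-1}}(w_tz)$. ∎

In particular, a deterministic optimal policy exists [Put94]. In the reduced accounting, a copy that has prospect $x$ and goes on to read $w$ earns $x(w)$, discounted to that moment.

## 3 Classifying Typical Forms of Behavior

Some distinctions among prospects fade after a few steps, and others can only be made at the start of a trajectory. The expensive ones can be made arbitrarily late and kept arbitrarily long.

**Definition 3.1** *A set $X\subseteq Q$ is a* register *if there are a prospect $o$, nonempty words $f$ and $e$, and words $v_x$ ($x\in X$) of a common length, such that for all $x\in X$,*
$$o\cdot f=o,\qquad o\cdot v_x=x,\qquad x\cdot e=x .$$
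*The* capacity *$c(\rho)$ is the largest size of a register.*

Intuitively, $f$ waits, $v_x$ writes $x$, and $e$ holds it. The lengths must agree because all copies run on the same clock. Any prospect on a cycle forms a register, so $c(\rho)\ge1$.

**Definition 3.2** *A pattern is* rewritable *if there are prospects $p\ne q$ and nonempty words $e,v,v'$ of a common length with*
$$p\cdot e=p,\qquad q\cdot e=q,\qquad p\cdot v=q,\qquad q\cdot v'=p .$$
*It is* local *if its capacity is 1, and* write-once *if it is neither local nor rewritable.*

A rewritable pattern has the register $\{p,q\}$, so the three types are disjoint. All these conditions are reachability questions in finite products of $Q$. Capacity and type are therefore computable.

Consider the behaviors discussed in [BBG96]. Periodic achievement $G\wedge\neg\ominus^{\le k}G$, the goal sequence $\ominus^2G\wedge\ominus H\wedge I$, and bounded response $G\wedge\ominus^{\le k}C$ depend only on a bounded window of letters. Long histories ending in a large power of $e$ then share a prospect, so these patterns are local. The same holds for $G\wedge\ominus^{\le k}C\wedge\ominus(\neg G\,\mathsf S\,C)$, despite its use of $\mathsf S$. The delayed reward $\ominus^kP$ has just one prospect.

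The achievement formulas $G\wedge\neg\ominus\diamondsuit G$ and $\diamondsuit G$, the safety formula $\boxminus P$, and eventual response $G\wedge\diamondsuit C$ each have two prospects, one before and one after an irreversible event. They are write-once with capacity 2. The sequence $I\wedge\ominus\diamondsuit(H\wedge\ominus\diamondsuit G)$, which allows intervening steps, is write-once with capacity 3.

The formula $\diamondsuit(G\wedge\boxminus\neg H)$ rewards reaching $G$ before $H$. Its machine has three persistent states: undecided, won and lost. The last two both have the zero prospect, so the capacity is 2. Here the reduction lowers the base of the exponential.

Finally, $G\wedge\ominus(\neg G\,\mathsf S\,C)$ rewards the first response to a command. Its two prospects record whether a command is outstanding. The letter $\{C\}$ sets this bit, $\{G\}$ clears it, and $\emptyset$ holds it. The pattern is rewritable, with capacity 2.

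## 4 Solving NMRDPs with Many Behaviors

### 4.1 Upper Bounds

Let $K=N^N$.

**Lemma 4.1** *For all words $y,y'$ of length $K$ and all $j\ge0$, the histories in $y\Sigma^jy'$ have at most $c(\rho)$ different prospects.*

*Proof.* The run on $y$ repeats a prospect, so $y=y_1y_2$ with $o=u_{y_1}$ on a cycle. Two prefixes of $y'$ induce the same map on $Q$, so $y'=y_3ey_4$, where $e$ is nonempty and fixes every element of $Q\cdot y_3$. Thus $X=o\cdot y_2\Sigma^jy_3$ is a register, and the prospects in question form the set $X\cdot y_4$. ∎

**Proposition 4.2** *The reduced MDP has $O\big(n^{2K+1}\prod_ic(\rho_i)\big)$ states.*

*Proof.* There are $O(n^{2K})$ histories of length less than $2K$. For longer ones, fix the first $K$ states, the last $K$ states, and the length $j$ of the middle part. Lemma 4.1 confines the tuple of prospects to a product set of size at most $\prod_ic(\rho_i)$. This set depends on $j$ only through the sets of maps that $\Sigma^j$ induces on the prospects of the patterns in $\Gamma$. There are only a constant number of possibilities for those sets. The current state contributes a further factor $n$. ∎

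For write-once patterns the reduced MDP can be exponential, but it falls into small pieces. Let $D=(N^2)!$. The *clocked automaton* of a pattern has states $Q\times\mathbb Z_D$, where the second coordinate counts stages. By a *component* we mean a strongly connected component.

**Lemma 4.3** *Suppose $\rho$ is not rewritable. If two runs of the clocked automaton stay in the same component, start with the same clock value, and read the same word of length $N^2$, then they end in the same state.*

*Proof.* Otherwise their prospects differ at all $N^2+1$ moments, and some pair $p\ne q$ recurs. So a word $e$ with $1\le|e|\le N^2$ fixes both $p$ and $q$. They occur in one component with the same clock value. Hence $p\cdot v=q$ and $q\cdot v'=p$ for words whose lengths are divisible by $D$, and so by $|e|$. Appending copies of $e$ to $e$, $v$ and $v'$ equalizes their lengths, making $\rho$ rewritable. ∎

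**Proposition 4.4** *If no pattern in $\Gamma$ is rewritable, then $\mathrm{PLAN}(\Gamma)$ is in PSPACE.*

*Proof.* Add the clock to the reduced MDP. The *phase* of a state is the list of components occupied by its $m$ clocked prospects. The phase changes at most $mND$ times along any trajectory.

Let $Z(\xi)$ be the set of states reachable from $\xi$ without changing phase. By Lemma 4.3, one reached after at least $N^2$ steps is determined by the clock and the last $N^2+1$ base states. One reached sooner is determined by the path to it. So $Z(\xi)$ has polynomial size and can be listed by graph search.

The optimal value $V(\xi)$ is the maximum, over stationary deterministic policies on $Z(\xi)$, of an affine function of the values $V(\xi')$ at the polynomially many exits from $Z(\xi)$. For each policy the coefficients are found in polynomial time by solving a linear system. Unfold this recursion, writing each maximum as a balanced binary tree, and average over the initial distribution. This gives an expression of polynomial depth for the optimal value.

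Represent rationals as unreduced fractions. An affine combination multiplies the bit length by at most a polynomial, and a maximum does not increase it. All numbers therefore have at most exponentially many bits. Comparisons of $\ell$-bit integers, and individual bits of their sums and products, can be computed in $O(\log\ell)$ space given access to the operands. We recompute operand bits recursively whenever they are needed, as in [Bor77]. This takes polynomial space at each of polynomially many levels. ∎

### 4.2 Storing Values in Behaviors

For lower bounds we use copies as storage. We first need a way to read a copy, which must work for any pattern. The tool is a lottery over continuations.

Let $\theta\in\mathbb Q^W$, and let $\eta>0$ satisfy $\eta\sum_w|\theta(w)|\le1/|W|$. Give each $w\in W\setminus\{z\}$ probability $1/|W|+\eta\theta(w)$, and give $z$ the remainder. A *probe of copy $j$ with $\theta$* is a final random transition. After it, copy $j$ reads a word drawn from this lottery, and all other copies read one independent uniform word of $W$. This takes $|W|^2$ paths of length $N$, each followed by an absorbing state labeled $a_0$.

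Since prospects vanish at $z$, a unit-weight copy with prospect $x$ earns, in expectation,
$$\bar x+\eta\langle\theta,x\rangle\ \text{ if probed},\qquad\bar x\ \text{ otherwise}.\tag{2}$$

To *check an announcement $y$*, we probe with $\theta=2y$ and put the Markovian reward $-\eta\|y\|^2$ on the first state of each path. The probed copy and this reward together yield
$$\bar x+\eta\|x\|^2-\eta\|x-y\|^2.\tag{3}$$
This is the quadratic scoring rule [Bri50], under which the truth is the unique best announcement. A single constant $\eta$ serves for all prospects $y$ of all patterns in $\Gamma$.

Next we synchronize registers. Take a largest register $X$, with words as in Definition 3.1 and a word $g$ such that $u_g=o$. Let $L$ be a sufficiently large multiple of $|f||e|$. Cut $gf^\omega$ after $L$ letters, splitting a copy of $f$ as $f_1f_2$. Cut each $f_2v_xe^\omega$ after $L$ letters, splitting a copy of $e$ as $e_1e_2$; the split is the same for all $x$. Use these prefixes as the new $g$ and $v_x$. Replace $o,X,f,e$ by
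$$o\cdot f_1,\qquad X\cdot e_1,\qquad(f_2f_1)^{L/|f|},\qquad(e_2e_1)^{L/|e|}.$$
The register keeps its size, since $e_2$ undoes $e_1$ on $X$. We may thus assume that $g,f,e,v_x$ all have one length $L$, common to the whole catalogue.

Given patterns $\rho_1,\dots,\rho_m\in\Gamma$ with such registers $X_i$, consider the following *game*. Values $x_i\in X_i$ are chosen in order, each either by the agent or uniformly by chance. There is also a nonempty list of *tests* $(J,T)$, where $\emptyset\ne J\subseteq\{1,\dots,m\}$ and $T$ is an explicitly listed nonempty subset of $\prod_{j\in J}X_j$. The agent *wins* if it can guarantee that $(x_j)_{j\in J}\in T$ for every test.

**Proposition 4.5** *From a game one can construct in polynomial time an instance with one unit-weight copy of each $\rho_i$, such that $V^*=0$ if the agent wins, and $V^*\le-2^{-O(m)}/(\text{number of tests})$ otherwise. There is also an instance with these copies and $O(m)$ states that needs at least $\prod_ic(\rho_i)$ memory states.*

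*Proof.* A *block* is a path of $L$ fresh states, labeled so that each copy reads a prescribed word. The process runs as follows.

1. In block 0, every copy reads its word $g$.
2. For $i=1,\dots,m$, the agent or chance selects a block $(i,x)$ with $x\in X_i$. In it copy $i$ reads $v_x$, earlier copies read their words $e$, and later copies read their words $f$.
3. Chance selects a test $(J,T)$ uniformly. The process enters a block for that test, in which every copy reads its word $e$.
4. The agent announces some $y\in T$. Chance selects $j\in J$ uniformly, and $y_j$ is checked on copy $j$.

The index $j$ is independent of the values, and its distribution does not depend on the policy. Apart from the last term of (3), the expected contribution of copy $i$ given $x_i=x$ is therefore the known number
$$h_i(x)=U_i\big(gf^{i-1}v_xe^{m+1-i}z\big)+\beta^{(m+2)L}\big(\bar x+\eta\Pr(j=i)\,\|x\|^2\big).$$
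Cancel it by placing the Markovian reward $-\beta^{-iL}h_i(x)$ on the first state of block $(i,x)$. Then every policy, randomized or not, has
$$V_\pi=-\eta\,\beta^{(m+2)L}\,E\|x_j-y_j\|^2.\tag{4}$$

A winning agent announces truthfully and obtains 0. Otherwise each deterministic policy fails some test on some sequence of chance moves, and must then announce a false coordinate. This coordinate is checked with probability at least $1/m$. Distinct prospects are a constant distance apart, which gives the stated bound.

For the memory bound, let chance choose every value, and use the tests $(\{i\},X_i)$. By (4), an optimal controller announces correctly with probability 1. Its announcement depends only on the test, its memory state on entering step 3, and fresh randomness. Two different tuples $(x_1,\dots,x_m)$ therefore cannot both lead to the same memory state with positive probability. ∎

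### 4.3 Rewriting Stored Values

We would like to use copies of a rewritable pattern as tape cells. However, the word that turns $p$ into $q$ need only work when the cell really contains $p$. The base state cannot record the whole tape, so we must ask the agent what the cell contains. A false answer can send the copy to some third prospect, which may be more profitable than either intended one.

The remedy is to choose the two intended prospects as *vertices* of the convex hull of everything the cell can reach. A probe can then penalize every alternative at once.

**Lemma 4.6** *If $\rho$ is rewritable, there are a set $Y\subseteq Q$, distinct $p_0,p_1\in Y$, nonempty words $e$ and $v_{\alpha\alpha'}$ ($\alpha,\alpha'\in\{0,1\}$) of a common length $L$, and vectors $\theta_0,\theta_1\in\mathbb Q^W$, such that:*

1. *$e$ fixes every element of $Y$, and each $v_{\alpha\alpha'}$ maps $Y$ into $Y$;*
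2. *$p_\alpha\cdot v_{\alpha\alpha'}=p_{\alpha'}$;*
3. *$\langle\theta_\alpha,x-p_\alpha\rangle\le-1$ for all $x\in Y\setminus\{p_\alpha\}$.*

*Proof.* Start from Definition 3.2. Replace $e$ by a power that acts idempotently on $Q$, padding $v$ and $v'$ to match. The words $ue$ with $|u|$ divisible by $|e|$ induce a finite monoid $M$ of maps on $Q\cdot e$, whose identity is induced by $e$. Appending $e$ does not change such a map, so all elements of $M$ are induced by words of one length $L$.

Under the action of $M$, some component has at least two elements. Choose such a component $C$ from which no other such component is reachable, and let $Y=C\cdot M$. Then $Y\setminus C$ is closed under $M$, and its components are singletons. We claim that $C$ contains two vertices of the convex hull of $Y$.

Take distinct $p,q\in C$ and $v,v'\in M$ with $p\cdot v=q$ and $q\cdot v'=p$. Let $f=(vv')^k$ be idempotent, with $k\ge1$. For any $x$, the prospects $x\cdot f$ and $x\cdot fv$ are mutually reachable, because $fv\,v'(vv')^{k-1}=f$. For $x\in Y\setminus C$ they are therefore equal. If $C$ contained no vertex, then $p$ would be a convex combination of elements of $Y\setminus C$. Linearity would give $p=p\cdot f=p\cdot fv=q$, a contradiction. So $C$ contains a vertex $p_0$.

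Now take $q\in C\setminus\{p_0\}$ and $u\in M$ with $q\cdot u=p_0$. Write $q$ as a convex combination of vertices with positive coefficients. One of these vertices, $p_1$, differs from $p_0$. Applying $u$ expresses the vertex $p_0$ as a convex combination of elements of $Y$, so all of them equal $p_0$. In particular $p_1\cdot u=p_0$, and hence $p_1\in C$.

Conditions 1 and 2 now hold for suitable words representing elements of $M$. Each vertex of a rational polytope is the unique maximizer of a rational linear function. Scaling these functions gives condition 3. ∎

**Proposition 4.7** *Let $\rho$ be rewritable. Consider an alternating Turing machine with a given read-only input and a binary work tape of $m$ cells, initially zero, all of whose computation paths halt. In time polynomial in $m$ and the sizes of the machine and input, one can construct an instance with $m$ unit-weight copies of $\rho$, and a number $V_0$, such that $V^*\le V_0$, with equality iff the machine accepts.*

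*Proof.* Use the objects of Lemma 4.6, and choose $\eta$ small enough for probes with $\theta_0$ and $\theta_1$. Let $\gamma=\beta^L$, and let $B$ bound $|x(w)|$ over all $x\in Q$ and $w\in\Sigma^\omega$. Fix a rational $\sigma\in(0,1)$ with
$$4\sigma B<(1-\sigma)\eta .$$
For $x\in Y$ and $v$ among the words of the lemma, define $\Psi$ and $A$ by
$$\Psi(x)=(1-\sigma)\bar x+\sigma\big(x(ez)+\gamma\Psi(x)\big),$$
$$A(x,v)=\big(x(vz)+\gamma\Psi(x\cdot v)\big)-\big(x(ez)+\gamma\Psi(x)\big).$$
Thus $\Psi(x)$ is the expectation of $x(e^kw)$, for a geometric $k$ and a uniform $w\in W$. By (1), each bracket in $A$ is also an average of values of $x$. Hence $|A(x,v)|\le2B$.

Copy $j$ represents cell $j$, with $p_\alpha$ standing for the bit $\alpha$. The base state records the machine's control state and head positions. We let halting states idle forever, and assume that every control state has a move for each scanned bit.

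All copies first read a nonempty word $g$ with $u_g=p_0$. The process then runs in rounds. Suppose the work head is at cell $j$. The agent's action announces a bit $\alpha$. If the control state is existential, the action also selects a move for $\alpha$; otherwise chance selects one uniformly. Let $\alpha'$ be the bit this move writes, and let $v=v_{\alpha\alpha'}$.

- With probability $1-\sigma$, the rounds end with a probe of copy $j$ with $\theta_\alpha$, and the Markovian reward $-\eta\langle\theta_\alpha,p_\alpha\rangle$.
- With probability $\sigma$, the move is made in a block where copy $j$ reads $v$ and all other copies read $e$. The first state of the block pays $-A(p_\alpha,v)$, and a further $-1$ if the new control state is rejecting.

All prospects remain in $Y$, whatever the agent announces. Define the *potential* to be $\sum_i\Psi(x_i)$ while the rounds continue, and 0 afterwards. The *gain* of a round is its reduced reward, including the entire probe if there is one, plus $\gamma$ times the new potential, minus the old potential.

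By (2) and the definition of $\Psi$, copies other than $j$ contribute nothing to the expected gain. Given the history and the action, the expected gain is therefore
$$(1-\sigma)\,\eta\,\langle\theta_\alpha,x_j-p_\alpha\rangle+\sigma\,E\big[A(x_j,v)-A(p_\alpha,v)-\mathbf 1_{\rm reject}\big].\tag{5}$$
If $x_j=p_\alpha$, this equals $-\sigma\Pr(\text{reject})$. If $x_j\ne p_\alpha$, it is at most $-(1-\sigma)\eta+4\sigma B<0$.

The potentials telescope. So $V_\pi$ equals
$$V_0=m\big(U(gz)+\beta^{|g|}\Psi(p_0)\big)$$
plus the expected discounted sum of the gains. It follows that $V_\pi\le V_0$. Equality holds iff, with probability 1, the agent never announces falsely and the machine never rejects. While announcements are true, the copies hold the actual tape, and every finite sequence of universal moves has positive probability. Such a policy therefore exists iff the machine accepts. ∎

### 4.4 The Classification

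We can now state the main result. We use SETH in the following form: for no $\varepsilon>0$ can $k$-SAT on $\nu$ variables be solved in time $2^{(1-\varepsilon)\nu}\mathrm{poly}(\nu)$ for every $k$ [IP01]. Write $|I|$ for the size of an instance.

**Theorem 4.8** *Fix a catalogue $\Gamma$ and a rational $\beta\in(0,1)$. Let $c$ be the largest capacity in $\Gamma$.*

1. *If every pattern is local, $\mathrm{PLAN}(\Gamma)$ is in P. If some pattern is rewritable, it is EXPTIME-complete. In all other cases it is PSPACE-complete.*
2. *Every instance needs at most $n^{O(1)}\prod_ic(\rho_i)$ memory states. For every list $\rho_1,\dots,\rho_m$ from $\Gamma$, some instance with these patterns and $n=O(m)$ needs at least $\prod_ic(\rho_i)$.*
3. *$V^*$ can be computed to within $2^{-\ell}$ in time $c^m\,\mathrm{poly}(|I|,\ell)$. If $c\ge2$ and SETH holds, time $c^{(1-\varepsilon)m}\,\mathrm{poly}(|I|,\ell)$ is impossible for every $\varepsilon>0$.*
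4. *If some pattern is rewritable, there is a $\delta>0$ such that $\mathrm{PLAN}(\Gamma)$ cannot be decided in time $2^{\delta m}\,\mathrm{poly}(|I|)$.*

*All the lower bounds hold with every weight $r_i$ equal to 1.*

*Proof.* (1) Linear programming solves an MDP in time polynomial in its size [Put94]. Together with Propositions 4.2 and 4.4, this gives the three upper bounds.

If $c\ge2$, read one value of a register as true and the others as false. A quantified 3-CNF formula becomes a game, with universal variables assigned to chance and one test per clause. Proposition 4.5 then gives PSPACE-hardness. Alternating polynomial space equals EXPTIME [CKS81], so Proposition 4.7 gives EXPTIME-hardness for a rewritable pattern.

(2) This follows from Propositions 2.3, 4.2 and 4.5.

(3) For the upper bound, run $\mathrm{poly}(|I|,\ell)$ sweeps of value iteration on the reduced MDP, rounding to polynomially many bits.

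For the lower bound, split the $\nu$ variables of a $k$-CNF formula into groups of $a$. Represent each group by $b=\lceil a/\log_2c\rceil$ registers of size $c$, using any surjection from their joint values onto $\{0,1\}^a$. Let the agent choose all values. Each clause is a test on at most $kb$ registers, and
$$c^m\le(c\,2^a)^{\lceil\nu/a\rceil}.$$
By Proposition 4.5, polynomially many bits of $V^*$ decide satisfiability. Choosing $a$ large, independently of $k$, would turn the supposed algorithm into one for $k$-SAT with running time $2^{(1-\varepsilon/2)\nu}\mathrm{poly}(\nu)$.

(4) By the time hierarchy theorem, some language is decidable in time $2^{3\nu}$ but not $O(2^{2\nu})$ on inputs of length $\nu$. It has an alternating machine using $m=O(\nu)$ cells [CKS81]. Apply Proposition 4.7, and choose $\delta$ so that $\delta m\le\nu$. ∎

### 4.5 Other Properties of the Classification

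For local catalogues, the degree of the memory bound can be found exactly. Call a position $i<t$ *relevant at $t$* if, for some pattern in $\Gamma$, two words $w_0\cdots w_t$ that differ only at position $i$ have different prospects. Let $d$ be the largest number of positions relevant at any one $t$. For a local catalogue, Lemma 4.1 gives $d\le2K$. For example, $d=0$ for $\ominus^kP$, and $d=k-1$ for $G\wedge\ominus^{\le k}C$.

**Proposition 4.9** *If every pattern in $\Gamma$ is local, the largest memory needed by an $n$-state instance is $\Theta(n^d)$.*

*Proof.* The reward at $(s,x_1,\dots,x_m)$ does not depend on the action. An optimal action can thus be chosen from $s$ and the successors $x_i\cdot\lambda_i(s)$. So a controller need only remember the maps $a\mapsto x_i\cdot a$, which it can update on seeing $s$. At stage $t$ this memory is a function of the states at the positions relevant at $t$. That function is specified by a map $\Sigma^d\to Q^\Sigma$ for each pattern, so only a constant number of such functions arise as $t$ varies. This gives $O(n^d)$ memory states.

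Conversely, suppose $d\ge1$, and fix a $t$ with $d$ relevant positions. Build a layered process. At each relevant position, chance selects one of $2^\ell$ states, named by $\ell$-bit strings. The other layers before $t$ have one state. For each of the $d\ell$ bits, include a unit-weight copy that reads one or the other witness word for that position, according to the bit.

At stage $t$, chance selects a state naming one copy. The agent announces which of its two possible prospects that copy now has, and the announcement is checked. By (3), an optimal controller is always right. Its memory on entering stage $t$ therefore takes at least $2^{d\ell}$ values, while $n=d2^\ell+O(\ell)$. ∎

The boundary of the EXPTIME case has a logical description: a pattern is rewritable exactly when *since* cannot be eliminated from it. Call a formula *since-free* if it is built from letters and tests of the stage modulo a constant, using Boolean connectives, $\ominus$ and $\diamondsuit$. The next proof adapts the characterization of temporal logic without *until* by Cohen, Perrin and Pin [CPP93].

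**Proposition 4.10** *A pattern is not rewritable iff its return agrees, up to an additive constant, with that of a weighted sum of since-free formulas.*

*Proof.* Suppose the pattern is not rewritable. For each state $\xi=(x,t)$ of the clocked automaton we construct a since-free formula $\psi_\xi$, saying that the run is at $\xi$ before reading the current letter. By Proposition 2.3, it then suffices to give $\psi_\xi\wedge a$ the weight $x(az)$.

Treat the components $C$ in topological order. Entry into $C$ at $\xi$ is expressed by a formula $E_\xi$: the disjunction of $\ominus(\psi_\zeta\wedge a)$ over transitions into $\xi$ from earlier components, together with $\neg\ominus\top$ if $\xi$ is initial. Let $E=\bigvee_{\xi\in C}E_\xi$.

While the run is in $C$, its state is determined either by an entry fewer than $N^2$ steps ago and the letters read since, or else, by Lemma 4.3, by the clock and the previous $N^2$ letters. So there is a since-free formula $F_\xi$ that, while the run is in $C$, holds exactly at $\xi$. Put
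$$\mathit{Exit}=\diamondsuit E\wedge\bigvee_{\xi\in C,\ \xi\cdot a\notin C}(F_\xi\wedge a),\qquad\psi_\xi=\diamondsuit E\wedge\neg\ominus\diamondsuit\mathit{Exit}\wedge F_\xi .$$
The formula $\mathit{Exit}$ first holds on the letter that leaves $C$, so $\psi_\xi$ is correct.

Conversely, suppose such a sum exists and that $p,q,e,v,v'$ satisfy Definition 3.2. Pad $v$ and $v'$ with copies of $e$, so that their length is divisible by all moduli used and their common suffix is longer than the nesting depth of $\ominus$. Let $u_g=p$. Along $g(vv')^\omega$, each subformula $\diamondsuit\phi$ is eventually constant. For large $k$, the histories $g(vv')^k$ and $g(vv')^kv$ therefore satisfy the same subformulas and have the same clock values. They receive the same future rewards from the sum, so $p=q$, a contradiction. ∎

With $\beta$ fixed, our reductions rest on small differences in value. The hardness extends to approximation once $\beta$ may approach 1. For each machine state, the entries of its prospect are rational functions of $\beta$. Outside a finite set of discount factors, the same states are therefore merged and the type is the same. We call this the *generic* type.

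**Proposition 4.11** *Let $\beta$ be part of the input, in binary.*

1. *Suppose some pattern in $\Gamma$ is generically not local. Unless P = NP, no algorithm approximates $V^*$ to within $\varepsilon$ in time polynomial in $|I|$, $1/\varepsilon$ and $1/(1-\beta)$, even when all weights and Markovian rewards lie in $[-1,1]$.*
2. *Suppose some pattern is generically rewritable, and allow weights of both signs. Then it is EXPTIME-hard to distinguish $V^*=0$ from $V^*\le-1$.*

*Proof.* (1) Apply Proposition 4.5 to a 3-CNF formula, with the agent choosing all values and $\beta=1-1/m$. For large $m$ this $\beta$ is not exceptional, and each fixed nonzero rational function of $\beta$ has magnitude between $m^{-O(1)}$ and $m^{O(1)}$. Also $\beta^{(m+2)L}=\Omega(1)$. So we can take $\eta=m^{-O(1)}$, all rewards are polynomially bounded, and the gap given by (4) is inverse polynomial. Now scale the rewards and weights into $[-1,1]$.

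(2) Every language in P has a public-coin interactive proof with a logarithmic-space, polynomial-time verifier, perfect completeness and soundness error $1/2$ [GKR15]. By padding, every language in EXPTIME has one whose verifier uses polynomial space and at most $\tau=2^{\mathrm{poly}}$ steps. Regard this verifier as the machine of Proposition 4.7, with the prover's bits existential and the coins universal.

Take $\sigma=\beta=1-1/\tau$, with $\tau\ge2$ large enough that $\beta$ is not exceptional. The word lengths in Lemma 4.6 are bounded independently of $\beta$. The vertices, the $\theta_\alpha$ and $\eta$ are computable in polynomial time, since the dimension is constant.

Give each copy a twin of weight $-1$, which reads the same words during the rounds and is never the probed copy. Omit the rewards $-A(p_\alpha,v)$. By (2), each copy and its twin cancel in expectation, except for the term $\eta\langle\theta_\alpha,x_j\rangle$ in a probe. The expected reward of a round is thus (5) without its $A$ terms, which is never positive.

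On a yes-instance, the honest prover gives a policy of value 0. On a no-instance, consider any policy, and continue the rounds as if no probe occurred. By soundness, with probability at least $1/2$ one of the first $\tau$ rounds contains a false announcement or a rejection. Such a round costs at least $\min(\eta/\tau,\sigma)$, and round $t$ is actually played with probability $\sigma^t$. Hence
$$V^*\le-\tfrac12\,\beta^{|g|}(\sigma\gamma)^\tau\min(\eta/\tau,\sigma)\le-2^{-\mathrm{poly}},$$
since $(\sigma\gamma)^\tau\ge4^{-(L+1)}$. Scaling all rewards and weights completes the reduction. ∎

## 5 Concluding Remarks

For sums of behaviors drawn from a fixed catalogue, the history that matters for acting is captured by prospects, and its worst-case cost is governed by capacity. This answers the worst-case form of the question about dominance in [BBG96]. Shaping each pattern separately can give exponential savings over a reward-preserving expansion. After that, no further reduction in the exponential rate is possible for memory or, under SETH, for time.

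The classification also bears on how rewards are written. Rewarding the first response to each request makes planning EXPTIME-complete. Rewarding every response after the first request makes it PSPACE-complete. Adding a fixed deadline to either pattern puts it in P.

Several questions remain. Our lower bounds use stochastic transitions, and deterministic domains may have different boundaries. The same is true of the average-reward criterion, under which a one-time probe has no value. We have not classified infinite catalogues, such as response formulas whose deadlines are part of the input. Finally, Proposition 4.11(2) uses penalties, and we do not know which rewritable patterns remain EXPTIME-hard to approximate when all weights are positive.
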